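# Limits of Nonlinear CSI Compression: On Zero-Mean Complex Gaussian Mixtures, Transform Coding with One Extra Sample Matches Any Codec

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian-mixture transform coding (GMTC) compresses channel state information (CSI) with a dictionary of $K$ covariances in dimension $N$. Its converse assumes that a genie reveals the geometry state, and its memory advantage over neural codecs is known only from experiments. We strengthen the converse and bound the memory of all codecs, for mixtures of zero-mean proper complex Gaussians with ideal quantization of transform coefficients. The genie needs to reveal only one extra CSI sample: global reverse waterfilling on the resulting posterior-mean covariance lower-bounds the rate–distortion (RD) function at every distortion. The bound is never below the genie-aided bound, and it is attained by a family of non-Gaussian mixtures. The proof converts an arbitrary codebook into transform codes through the Calabi–Yau theorem. It follows that, for unit-power states at a fixed water level and accuracy, a single-vector codec can save only $O(KN)$ learned bits over GMTC at the same Lagrangian cost, up to the label rate. Finally, we find the optimal asymptotic memory–rate–distortion tradeoff over all single-vector codecs for independent Wishart covariances with aspect ratio above one, $\log K=o(N)$, and distortion below the lower spectral edge. GMTC attains it.

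## I. Introduction

In a frequency-division duplex massive MIMO system, the user must describe an $N$-dimensional channel vector to the base station over a limited feedback link. Park, Park, Park and Lee [1] model this vector as a mixture of $K$ zero-mean proper complex Gaussians, indexed by a geometry state $C$. Their scheme, GMTC, sends a state label and applies the matching Karhunen–Loève transform (KLT) code. When the state is redrawn for every vector, they prove

$$R_{\rm cond}(D)\le R^\star(D)\le R_{\rm cond}(D)+H(C)/N, \tag{1}$$

where $R_{\rm cond}$ is reverse waterfilling with one level for all states. They also report that GMTC outperforms neural codecs with more parameters.

Inequality (1) says little when the state entropy is comparable to $N$, and it says nothing about memory. A codec with limited memory knows the covariances only approximately. It therefore faces a non-Gaussian source even when the label is known, and a nonlinear architecture might use its stored bits far better than a covariance dictionary.

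This raises two questions: (i) how little can the genie reveal while reverse waterfilling remains a converse, and (ii) how much memory can any codec save over GMTC? We answer both with one comparison theorem.

### A. Related Work

Conditional RD bounds go back to Gray [2]. The global water level also appears in [3], [4]. Wang and Gündüz [5] achieve the label cost $I(\mathbf h;C)$ in place of $H(C)$. Their scheme meets the Shannon lower bound (SLB) when the distortion is below every component eigenvalue, and they also find the slope at zero rate. The general converses in these works are the genie-aided bound and the SLB, and the mixture parameters are known exactly.

Mixture entropy is bounded through component overlaps and total variation in [6], [7]. The posterior-mean covariance used below is a Stein kernel. Ledoux, Nourdin and Peccati [8] bound relative entropy through Stein kernels and Fisher information. Viewing a finite list of codes as a quantization of a source class is an idea of Chou, Effros and Gray [9].

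Our proof uses Yau's theorem [10]. The weighted Monge–Ampère equation that appears is of the type studied in [11]–[13], and obtaining such weights by symmetry reduction is standard in Kähler geometry. Our Hessian estimate adapts the maximum principle behind Caffarelli's contraction theorem [14]; see [15] for a trace version. Fathi [16] builds Stein kernels from real Monge–Ampère equations, and Serre [17] uses such equations to prove determinant inequalities. We know of no earlier use of the complex equation to compare source codes.

### B. Contributions

All results concern zero-mean proper complex Gaussian components and ideal quantization.

- **One-sample simulation:** Every codec is matched, in Lagrangian cost and to any accuracy, by a transform code selected from one independent sample. One selection rule serves all covariances of bounded trace (Theorem 1).
- **A stronger converse:** Reverse waterfilling on the one-sample posterior-mean covariance lower-bounds $R^\star(D)$ (Theorem 2). For a fixed eigenbasis with independent eigenvalues in a compact positive range, it dominates both earlier converses and is exact at small distortion (Proposition 1).
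- **Memory of arbitrary codecs:** For unit-power states, GMTC matches any single-vector architecture to accuracy $\varepsilon$ at water level $\mu$, up to the label rate, with $O(KN\log(2/\varepsilon\mu))$ additional learned bits (Theorem 3). A dense dictionary has $KN^2$ parameters.
- **An exact tradeoff:** For Wishart covariances with aspect ratio above one, $\log K=o(N)$ and distortion below the spectral edge, we give the asymptotically optimal rate at every memory budget (Theorem 4).

## II. CSI Model and Compression Problem

Logarithms are natural. Rates and squared-error distortions are per complex dimension.

### A. Source Model

Let $\Sigma\succeq0$ be a random $N\times N$ matrix with $\mathbb E(\operatorname{tr}\Sigma)^2<\infty$. The model of [1] is the case $\Sigma=\Sigma_C$ with $\Pr(C=c)=\pi_c$.

Let $Z$ be side information held by both terminals, such as training data. Given $(\Sigma,Z)$, the CSI vector $\mathbf h$ and an *extra sample* $\mathbf h'$ are independent with law $\mathcal{CN}(0,\Sigma)$. The RD function is

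$$R^\star(D\mid Z)=\frac1N\inf\big\{I(\mathbf h;\hat{\mathbf h}\mid Z):\ \mathbb E\|\mathbf h-\hat{\mathbf h}\|^2\le ND\big\}. \tag{2}$$

We write $R^\star(D)$ when $Z$ is constant.

### B. Arbitrary Codecs

A *codec* maps one CSI vector to a prefix-free message, and maps the message to a reconstruction. Both maps are arbitrary and may use a shared seed independent of the source. At *water level* $\mu>0$, a code with rate $R$ and distortion $D$ has *cost* $R+D/\mu$.

For a probability measure $Q$ on $\mathbb C^N$, define

$$f_Q(x)=-\ln\int e^{-\|x-y\|^2/\mu}Q(dy)\ge0,\qquad J_Q(\Sigma)=\frac1N\,\mathbb E_{x\sim\mathcal{CN}(0,\Sigma)}f_Q(x). \tag{3}$$

The following reduction is classical.

**Lemma 1 (Reproduction measure).** *(a) For every codec there is a $Q$ such that, at every input $x$, the expected value of length plus squared error divided by $\mu$ is at least $f_Q(x)$. (b) If $Q$ is the law of $\hat{\mathbf h}$, then $I(\mathbf h;\hat{\mathbf h})+\mathbb E\|\mathbf h-\hat{\mathbf h}\|^2/\mu\ge\mathbb Ef_Q(\mathbf h)$.*

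*Proof.* For (a), fix the seed. Give mass $e^{-\ell}$ to the reconstruction of each message of length $\ell$ nats, and put the mass left over from Kraft's inequality at the origin. Bound the integral in (3) below by the term of the chosen message. Then average these measures over the seed and apply Jensen's inequality.

For (b), apply $D_{\rm KL}(P\|Q)+\mathbb E_Pg\ge-\ln\mathbb E_Qe^{-g}$ with $P$ the law of $\hat{\mathbf h}$ given $\mathbf h$. ∎

### C. Transform Codes and GMTC

Let $\mathcal A=\{A:0\prec A\preceq I\}$. The *transform code* $A\in\mathcal A$ is the KLT code that reverse waterfilling assigns to the covariance $\mu A^{-1}$. Its test channel is $\mathcal{CN}((I-A)\mathbf h,\mu(I-A))$, and its entropy model is $\mathcal{CN}(0,\mu(A^{-1}-I))$. Its total rate is the expected divergence $\mathcal K$ of the first from the second.

This is ideal quantization, as in the achievability bound of [1]. The Poisson functional representation [18] turns it into a codec of expected length $\mathcal K+O(\ln(2+\mathcal K))$.

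A mode of $A$ with eigenvalue $a$ and input coefficient $x$ contributes

$$\text{rate}=-\ln a-(1-a)+a(1-a)|x|^2/\mu,\qquad \text{distortion}=a^2|x|^2+\mu(1-a). \tag{4}$$

The total cost at input $\mathbf h$ is therefore $\mathbf h^{\mathsf H}A\mathbf h/\mu-\ln\det A$. On any source with second-moment matrix $\Sigma$, the cost per dimension is

$$J(A,\Sigma)=\frac1N\big[\operatorname{tr}(A\Sigma)/\mu-\ln\det A\big]\ge0. \tag{5}$$

Hadamard's inequality in the eigenbasis of $\Sigma$ gives

$$J_{\rm G}(\Sigma):=\min_{A\in\mathcal A}J(A,\Sigma)=\frac1N\sum_{k=1}^N\phi\big(\lambda_k(\Sigma)/\mu\big), \tag{6}$$

where $\phi(t)=t$ for $t\le1$ and $\phi(t)=1+\ln t$ for $t\ge1$. The minimizer has eigenvalues $\min\{1,\mu/\lambda_k\}$. The function $J_{\rm G}$ is concave, and $\phi(t)\ge1+\ln t$ with strict inequality for $t<1$.

For a random matrix $B\succeq0$, global reverse waterfilling is

$$R_{\rm wf}(D;B)=\frac1N\mathbb E\sum_k\Big[\ln\frac{\lambda_k(B)}\mu\Big]_+,\qquad D=\frac1N\mathbb E\sum_k\min\{\lambda_k(B),\mu\}, \tag{7}$$

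with value zero for $D\ge\mathbb E\operatorname{tr}B/N$. Thus $R_{\rm cond}(D)=R_{\rm wf}(D;\Sigma)$. The minimizer of (6) at one level is feasible at every other level, so

$$R_{\rm wf}(D;B)=\sup_{\mu>0}\big[\mathbb EJ_{\rm G}(B)-D/\mu\big]. \tag{8}$$

A *GMTC dictionary* is a tuple $(A_1,\dots,A_K)\in\mathcal A^K$. The encoder picks the entry of least cost at its input and sends the label with $\ln K$ nats. This is maximum-likelihood selection among the covariances $\mu A_c^{-1}$. On a $K$-state mixture, the cost satisfies

$$J_{\rm GMTC}\le\frac{\ln K}N+\sum_c\pi_cJ(A_c,\Sigma_c). \tag{9}$$

## III. One-Sample Transform Coding

We select the transform code as the complex Hessian of a potential, evaluated at the extra sample. Gaussian integration by parts turns the trace in (5) into a radial derivative that does not involve $\Sigma$. One pointwise inequality then serves all covariances.

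### A. The Potential of a Codebook

Write $\partial_j=\partial/\partial x_j$ and $\bar\partial_k=\partial/\partial\bar x_k$. The complex Hessian of $\psi$ has $(k,j)$ entry $\bar\partial_k\partial_j\psi$. A function or measure is *circular* if it is invariant under $x\mapsto e^{\mathrm i\theta}x$.

We use the following form of the Calabi–Yau theorem [10]. Let $\omega$ be a Kähler form on a compact connected complex $n$-manifold, and let $F>0$ be smooth with $\int F\omega^n=\int\omega^n$. Then there is a unique smooth real $u$ with

$$\int u\,\omega^n=0,\qquad \omega+\mathrm i\partial\bar\partial u>0,\qquad(\omega+\mathrm i\partial\bar\partial u)^n=F\omega^n.$$

**Lemma 2 (Codebook potential).** *Let $\mu=1$ and $\varepsilon>0$, and let $Q$ be circular with compact support. There is a smooth real circular function $\psi$, with bounded first and second derivatives, whose complex Hessian $A(x)$ lies in $\mathcal A$ and satisfies*

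$$\sum_jx_j\partial_j\psi(x)-\ln\det A(x)\le f_Q(x)+\varepsilon\qquad\text{for all }x. \tag{10}$$

*Proof.* Fix $\xi\in(0,1)$ and an integer $m\ge1$. Put $n=N+m$ and $b=n+1$.

*Step 1: a density with a curvature bound.* Define the circular probability densities

$$q_0=\pi^{-N}e^{-f_Q},\qquad q_1(x)=\frac{n!}{m!\,(\pi b)^N}\Big(1+\frac{\|x\|^2}b\Big)^{-b},\qquad q=(1-\xi)q_0+\xi q_1.$$

The function $e^{\|x\|^2}q_0$ is a Laplace transform, so it is log-convex. So is $e^{\|x\|^2}q_1$, because $t-b\ln(1+t/b)$ is increasing and convex for $t\ge0$. Sums of log-convex functions are log-convex. Hence, for every unit vector $\mathbf e$, with $\partial_{\mathbf e}=\sum_je_j\partial_j$ and $\bar\partial_{\mathbf e}$ its conjugate,

$$\partial_{\mathbf e}\bar\partial_{\mathbf e}\ln q\ge-1. \tag{11}$$

*Step 2: the Monge–Ampère equation.* Give $\mathbb{CP}^n$ homogeneous coordinates $[x:w]$ with $x\in\mathbb C^N$ and $w\in\mathbb C^{m+1}$. Take the Fubini–Study form

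$$\omega=\mathrm i\partial\bar\partial\ln(\|x\|^2/b+\|w\|^2).$$

Its normalized volume is the law of $[x:w]$ for independent $x\sim\mathcal{CN}(0,bI)$ and $w\sim\mathcal{CN}(0,I)$. Integrating over the gamma variable $\|w\|^2$ shows that $x/\|w\|$ has density $q_1$.

Set $F[x:w]=(q/q_1)(x/\|w\|)$ for $w\ne0$, and $F=\xi$ for $w=0$. Circularity makes $F$ well defined. It is positive and has mean one. Since $Q$ has compact support, $q_0/q_1$ is a Schwartz function. All derivatives of $F-\xi$ therefore vanish faster than any power of $\|w\|$ near $\{w=0\}$, so $F$ is smooth.

Let $u$ be the Calabi–Yau solution. By uniqueness, it is invariant under unitary maps of $w$. In the chart $w=(1,v)$, the form $\omega+\mathrm i\partial\bar\partial u$ has potential

$$\Phi(x,v)=\ln(1+\|v\|^2+\|x\|^2/b)+u[x:1:v].$$

Put $\varphi(x)=\Phi(x,0)$ and $\eta=\sum_jx_j\partial_j\varphi$, and let $V$ be the complex Hessian of $\varphi$. The invariance shows that $\varphi$ is circular, so $\eta$ is real. It also gives

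$$\Phi(x,v)=\ln(1+\|v\|^2)+\varphi\Big(\frac x{\sqrt{1+\|v\|^2}}\Big)=\varphi(x)+(1-\eta(x))\|v\|^2+O(\|v\|^4).$$

At $v=0$, the complex Hessian of $\Phi$ is thus block diagonal with blocks $V$ and $(1-\eta)I_m$. Positivity gives $V\succ0$ and $\eta<1$. Moreover $\eta\ge0$, because $\zeta\mapsto\varphi(\zeta x)$ is radial and subharmonic, hence nondecreasing in $|\zeta|$.

The determinant of $\omega$ at $v=0$ is $b^{-N}(1+\|x\|^2/b)^{-b}=\pi^Nm!\,q_1/n!$. The Calabi–Yau equation therefore reads

$$(1-\eta)^m\det V=\frac{\pi^Nm!}{n!}\,q. \tag{12}$$

*Step 3: the bound $mV\preceq I$.* By compactness, $\omega+\mathrm i\partial\bar\partial u\le C_0\omega$ for some constant $C_0$. Hence $V(x)\preceq C_0(b+\|x\|^2)^{-1}I$. It follows that $\mathbf e^{\mathsf H}V(x)\mathbf e$ attains its maximum over all $x$ and all unit vectors, say at $(x_0,\mathbf e)$.

Let $g=\partial_{\mathbf e}\bar\partial_{\mathbf e}\varphi=\mathbf e^{\mathsf H}V\mathbf e$. At $x_0$, the gradient of $g$ vanishes. Its complex Hessian, which equals $\partial_{\mathbf e}\bar\partial_{\mathbf e}V$, is negative semidefinite there. So at $x_0$,

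$$\partial_{\mathbf e}\bar\partial_{\mathbf e}\ln\det V=\operatorname{tr}(V^{-1}\partial_{\mathbf e}\bar\partial_{\mathbf e}V)-\|V^{-1/2}(\partial_{\mathbf e}V)V^{-1/2}\|_F^2\le0,$$

$$\partial_{\mathbf e}\bar\partial_{\mathbf e}\eta=g+\sum_jx_j\partial_jg=g.$$

Apply $\partial_{\mathbf e}\bar\partial_{\mathbf e}$ to the logarithm of (12) and use (11). This gives

$$-1\le-\frac{mg}{1-\eta}-\frac{m|\partial_{\mathbf e}\eta|^2}{(1-\eta)^2}\qquad\text{at }x_0.$$

Thus $mg(x_0)\le1-\eta(x_0)\le1$, and $mV\preceq I$ everywhere.

*Step 4: conclusion.* Take $\psi=m\varphi$, so that $A=mV\in\mathcal A$. The lift of $u$ to $\mathbb C^{n+1}\setminus\{0\}$ is smooth and homogeneous of degree zero, so $\psi$ has bounded first and second derivatives. By (12) and $\eta+\ln(1-\eta)\le0$,

$$\begin{aligned}m\eta-\ln\det A&=m\big[\eta+\ln(1-\eta)\big]-\ln(\pi^Nq)+\ln\frac{n!}{m!\,m^N}\\&\le f_Q-\ln(1-\xi)+\frac{N(N+1)}{2m}.\end{aligned}$$

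Choosing $\xi$ small and $m$ large proves (10). ∎

### B. Simulation of an Arbitrary Codec

**Theorem 1 (One-sample simulation).** *For every probability measure $Q$ on $\mathbb C^N$ and all $\mu,\varepsilon>0$, there is a smooth map $A:\mathbb C^N\to\mathcal A$ such that, for every fixed $\Sigma\succeq0$,*

$$\mathbb E_{\mathbf h'\sim\mathcal{CN}(0,\Sigma)}\,J(A(\mathbf h'),\Sigma)\le J_Q(\Sigma)+\varepsilon\big(1+(\operatorname{tr}\Sigma)^2\big). \tag{13}$$

*Proof.* By rescaling, assume $\mu=1$. Move the mass of $Q$ outside the ball of radius $r$ to the origin. For $\|x\|\le r/2$, this does not increase $f_Q(x)$. For $\|x\|>r/2$, the new value is at most $(\|x\|+r)^2\le36\|x\|^4/r^2$. Since $\mathbb E\|\mathbf h'\|^4\le2(\operatorname{tr}\Sigma)^2$, the increase in $J_Q$ is at most $\varepsilon(\operatorname{tr}\Sigma)^2$ for large $r$.

Next average $Q$ over phase rotations. This does not increase $J_Q$, by Jensen's inequality and the circularity of $\mathcal{CN}(0,\Sigma)$. Now apply Lemma 2. For $x\sim\mathcal{CN}(0,\Sigma)$, singular or not, Gaussian integration by parts gives

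$$\mathbb E\sum_jx_j\partial_j\psi(x)=\sum_{j,k}\Sigma_{jk}\,\mathbb E\,\bar\partial_k\partial_j\psi(x)=\mathbb E\operatorname{tr}(A(x)\Sigma).$$

Taking expectations in (10) proves (13). ∎

By Lemma 1, $J_Q(\Sigma)$ lower-bounds the cost of the codec from which $Q$ came. The rule $A(\cdot)$ is built from that codec and needs no knowledge of the mixture.

## IV. Rate-Distortion Bounds

### A. One-Sample Converse Lower Bound

**Theorem 2 (One-sample converse).** *Under the model of Section II-A, let $\bar\Sigma=\mathbb E[\Sigma\mid Z]$ and $\hat\Sigma=\mathbb E[\Sigma\mid Z,\mathbf h']$. For every $D>0$,*

$$R_{\rm cond}(D)\le R_{\rm wf}(D;\hat\Sigma)\le R^\star(D\mid Z)\le R_{\rm wf}(D;\bar\Sigma). \tag{14}$$

*Proof.* Condition on $Z=z$, and apply Theorem 1 to any measure $Q_z$. The cost (5) is affine in $\Sigma$, so under this conditioning

$$\mathbb EJ(A(\mathbf h'),\Sigma)=\mathbb EJ(A(\mathbf h'),\hat\Sigma)\ge\mathbb EJ_{\rm G}(\hat\Sigma).$$

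Let $\varepsilon\to0$ and then average over $z$. For every $\mu$, we obtain

$$\frac1N\mathbb Ef_{Q_Z}(\mathbf h)\ge\mathbb EJ_{\rm G}(\hat\Sigma). \tag{15}$$

Lemma 1(b) and (8) now give the middle inequality of (14). The first follows from (8) and the concavity of $J_{\rm G}$.

For the last inequality, use the test channel of the minimizer in (6) for $\bar\Sigma$. By (4), its divergence and distortion are those in (7). Mutual information is at most this divergence. ∎

For a finite mixture without side information, the posterior mean at $\mathbf h'=x$ is $\sum_c\Pr(C=c\mid x)\Sigma_c$. It uses the same posterior weights as the state inference step of GMTC.

**Corollary 1 (Entropy inequality).** *If in addition $\Sigma\succeq\mu I$ almost surely for some $\mu>0$, then*

$$h(\mathbf h)\ge\mathbb E\ln\det\big(\pi e\,\mathbb E[\Sigma\mid\mathbf h]\big). \tag{16}$$

*Proof.* Let $Q$ be the mixture of the laws $\mathcal{CN}(0,\Sigma-\mu I)$. Then $\mathbf h$ has density $(\pi\mu)^{-N}e^{-f_Q}$. Apply (15) with $Z$ constant. ∎

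By concavity of $\ln\det$, this sharpens the bound $h(\mathbf h)\ge h(\mathbf h\mid C)$ used in [1], [6].

### B. Sharpness

Take $Z$ constant. Write $R_1(D)=R_{\rm wf}(D;\hat\Sigma)$ and $R_{\rm SLB}(D)=h(\mathbf h)/N-\ln(\pi eD)$.

**Proposition 1 (Equality cases).** *Suppose that $\Sigma$ has a fixed eigenbasis and independent eigenvalues $\lambda_1,\dots,\lambda_N$ in a compact subinterval of $(0,\infty)$.*

1. *Equality holds in (16), and $R_1\ge\max\{R_{\rm cond},R_{\rm SLB}\}$ at every distortion.*
2. *If each $\lambda_k$ stays almost surely on one side of $\mu$, then $R^\star(D)=R_1(D)$ at $D=\frac1N\sum_k\mathbb E\min\{\lambda_k,\mu\}$.*
3. *If $N=1$ and $1/\mathbb E[\lambda^{-1}]<D<\mathbb E\lambda$, then $R_1(D)$ strictly exceeds both $R_{\rm cond}(D)$ and $R_{\rm SLB}(D)$.*

*Proof.* The modes are independent, and $\hat\Sigma$ is diagonal in the fixed basis, with entries $\hat\lambda_k$.

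(1) The squared modulus of one mode has density $p(t)=\mathbb E[\lambda^{-1}e^{-t/\lambda}]$ and tail $G(t)=\mathbb Ee^{-t/\lambda}$. Bayes' rule gives $\hat\lambda=G/p$. Evaluated at the sample, $G$ is uniform on $(0,1)$, so $\mathbb E\ln G=-1$. The entropy of the mode is therefore $\ln\pi-\mathbb E\ln p=\mathbb E\ln(\pi e\hat\lambda)$. Taking $\mu=D$ in (8) gives

$$R_1(D)\ge\frac1N\sum_k\mathbb E\phi(\hat\lambda_k/D)-1\ge\frac1N\sum_k\mathbb E\ln(\hat\lambda_k/D)=R_{\rm SLB}(D).$$

(2) Each $\hat\lambda_k$ lies on the same side of $\mu$ as $\lambda_k$. Reconstruct the modes below $\mu$ by zero. Write each other mode as $y+z$, with $z\sim\mathcal{CN}(0,\mu)$ independent of $y$, and reconstruct it by $y$. By part 1, its mutual information is $\mathbb E\ln(\hat\lambda_k/\mu)$. The total agrees with (7).

(3) We have $\hat\lambda(0)=1/\mathbb E[\lambda^{-1}]<D$. So $\hat\lambda<D$ with positive probability, and the second inequality in the display is strict. Now let $\mu$ be the water level of $R_{\rm cond}(D)$. It lies below the essential supremum of the nonconstant variable $\lambda$, so $\phi(\cdot/\mu)$ is not affine on the convex hull of its support. Every posterior has that same support. Jensen's inequality in (8) is therefore strict. ∎

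**Remark 1 (Scope of the improvement):** The law from which the synthetic covariances in [1] are drawn satisfies the hypothesis of Proposition 1. For other mixtures, the SLB can exceed $R_1$. If one sample identifies the state, then $R_1=R_{\rm cond}$. The extra sample cannot be dropped, since waterfilling without it is the upper bound in (14).

### C. Gap Analysis

Let $Z$ consist of $t$ earlier samples drawn with the same $\Sigma$. Write $R_t^\star=R^\star(D\mid Z)$ and $R_t=R_{\rm wf}(D;\mathbb E[\Sigma\mid Z])$, and let $P=\mathbb E\operatorname{tr}\Sigma/N$.

**Corollary 2 (Interlacing).** *For $0<D\le P$,*

$$R_0\ge R_0^\star\ge R_1\ge R_1^\star\ge\cdots\ge R_{\rm cond},\qquad\sum_{t\ge0}(R_t-R_t^\star)\le\ln\frac PD. \tag{17}$$

*Suppose also that $\Sigma\succeq DI$ almost surely, and that $\Sigma$ is redrawn independently every $\tau$ vectors. Then the RD function of this block source is within $\ln(P/D)/\tau$ of $\frac1\tau\sum_{t<\tau}R_t$.*

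*Proof.* The chain is Theorem 2. The sum is at most $\sum_t(R_t-R_{t+1})\le R_0$, and the choice $A=(D/P)I$ in (6) and (8) gives $R_0\le\ln(P/D)$.

If $\Sigma\succeq DI$, each vector contains an independent $\mathcal{CN}(0,DI)$ summand. The SLB is then tight for the block and for each conditional problem. By the chain rule for entropy, the block RD function equals $\frac1\tau\sum_{t<\tau}R_t^\star$. ∎

Unlike the gap $H(C)/(\tau N)$ in [1], these bounds do not depend on the number of states. They also hold for a continuum of geometries.

## V. Memory Limits

An *architecture with memory $S$* is a list of at most $e^S$ codecs, fixed before the mixture is known. Training selects one of them by any method. A network with $w$ weights of $b$ bits each has $S=wb\ln2$.

Only the learned index is charged. Computation, and the fixed rule that turns an index into a codec, are free for every architecture, including GMTC.

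### A. Transfer to GMTC

**Theorem 3 (Memory transfer).** *There is an absolute constant $\kappa$ with the following property. Let $\mu,\varepsilon\in(0,1]$. For every architecture with memory $S$, there is a list of $K$-entry GMTC dictionaries with memory at most*

$$S+\kappa KN\ln\frac2{\varepsilon\mu}$$

*such that, on every $K$-state mixture with all $\operatorname{tr}\Sigma_c\le N$, the best dictionary costs at most $\varepsilon+(\ln K)/N$ more than the best codec of the architecture.*

*Proof.* Fix a codec, take $Q$ from Lemma 1(a), and put $\gamma=\varepsilon\mu$. We construct $\mathcal L\subset\mathcal A$ with $\ln|\mathcal L|=O(N\ln(2/\gamma))$ such that

$$\min_{A\in\mathcal L}J(A,\Sigma)\le J_Q(\Sigma)+5\varepsilon\qquad\text{whenever }\operatorname{tr}\Sigma\le N.$$

The theorem then follows from (9), by listing $\mathcal L^K$ for each codec and replacing $\varepsilon$ with $\varepsilon/5$.

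Put $I$ in $\mathcal L$. Since $J(I,\Sigma)\le1/\mu$, it remains to treat the set $\mathcal F$ of covariances with $\operatorname{tr}\Sigma\le N$ and $J_Q(\Sigma)\le1/\mu$.

Choose $A(\cdot)$ from Theorem 1 with total error at most $\varepsilon$ for all traces up to $2N$. The function $f_Q(x)-\|x\|^2/\mu$ is concave, so $J_Q(\Sigma+\gamma I)\le J_Q(\Sigma)+\varepsilon$. For $\Sigma\in\mathcal F$ and $x\sim\mathcal{CN}(0,\Sigma+\gamma I)$, it follows that

$$\mathbb EJ(A(x),\Sigma)\le\mathbb EJ(A(x),\Sigma+\gamma I)\le J_Q(\Sigma)+2\varepsilon.$$

Call $x$ *good for $\Sigma$* if $J(A(x),\Sigma)\le J_Q(\Sigma)+3\varepsilon$. By Markov's inequality, $x$ is good with probability at least $\varepsilon/(\mu^{-1}+3\varepsilon)\ge\gamma/4$. It leaves the ball $\mathcal B=\{\|x\|^2\le16N/\gamma\}$ with probability at most $\gamma/8$.

The density of $x$ is at most $(\pi\gamma)^{-N}$, and $\mathcal B$ has volume at most $(16\pi e/\gamma)^N$. The good points therefore fill a fraction of $\mathcal B$ that is at least

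$$p=\frac\gamma8\Big(\frac{\gamma^2}{16e}\Big)^N.$$

By the volume bound for nets, $\mathcal F$ splits into at most $(5/\gamma)^{N^2}$ cells of trace-norm diameter at most $\gamma N$. In each cell, choose a representative whose $J_Q$ is within $\varepsilon$ of the infimum on that cell.

Draw $\lfloor N^2\ln(5/\gamma)/p\rfloor+1$ independent uniform points of $\mathcal B$. By a union bound, some outcome contains a good point for every representative. Add the matrices $A(x)$ of these points to $\mathcal L$, which then has the required size. Within a cell, $J(A,\cdot)$ varies by at most $\gamma/\mu=\varepsilon$. The total error is at most $5\varepsilon$. ∎

The theorem asserts that the list exists. It does not give an efficient way to compute it.

**Remark 2 (Order $N$ is necessary for one state):** Let $K=1$ and $N$ be even, and let $\Sigma_T=2\operatorname{diag}(\mathbf 1_T)$ with $|T|=N/2$. One fixed codec sends the support of its input and applies the matched transform code. It has $S=0$ and cost $J_0+o(1)$, where $J_0=\ln2+\frac12\ln(2e/\mu)$.

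Suppose one matrix $A$ costs at most $J_0+2$ on both $\Sigma_T$ and $\Sigma_{T'}$, where $|T\cup T'|\ge5N/8$. Then it does so on their average. But (6) bounds that cost below by $\frac58\ln(e/\mu)$, a contradiction when $\mu$ is below an absolute constant. The Gilbert–Varshamov argument gives $e^{\Omega(N)}$ sets with all pairwise unions this large. One-entry dictionaries thus need memory $\Omega(N)$.

### B. Exact Tradeoff for Wishart Covariances

Let the $K$ states be equiprobable, with

$$\Sigma_c=\frac1L\sum_{\ell=1}^L\mathbf a_{c,\ell}\mathbf a_{c,\ell}^{\mathsf H},\qquad\mathbf a_{c,\ell}\ \text{i.i.d. }\mathcal{CN}(0,I).$$

This is an $L$-path model with unstructured path signatures. Training may use the true covariances, and rate and distortion are averaged over them.

Let $N\to\infty$ with $L/N\to\alpha\in(1,\infty)$. Define $R(s,D)$ as the least asymptotic rate of any architecture with memory at most $(s+o(1))KN^2$ and distortion at most $D+o(1)$. Define $\delta$ and $\beta\ge\alpha$ by

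$$\delta(t)=1+(t-1)\ln\Big(1-\frac1t\Big),\qquad s=\int_\alpha^\beta\Big(t\ln\frac t{t-1}-1\Big)dt. \tag{18}$$

The integrand equals $-t\delta'(t)$. It is positive and asymptotic to $1/(2t)$, so each $s\ge0$ determines one $\beta$.

**Theorem 4 (Memory–rate–distortion function).** *In this model, if $\ln K=o(N)$, $s\ge0$ and $0<D<(1-\alpha^{-1/2})^2$, then*

$$R(s,D)=\ln\frac1D-\delta(\alpha)+\delta(\beta), \tag{19}$$

*and $K$-entry GMTC attains this rate. The right side is a lower bound for every $K$ and every $D>0$.*

*Proof.* For $B\succ0$, let $d(\Sigma,B)=\operatorname{tr}(B^{-1}\Sigma)-\ln\det(B^{-1}\Sigma)-N$. The complex Wishart law with $n$ degrees of freedom and mean $B$ has density $w_n(\Sigma\mid B)=e^{\chi(n)-nd(\Sigma,B)}$ with respect to $(\det\Sigma)^{-N}d\Sigma$ [19]. Here

$$\chi(n)=Nn\ln n-Nn-\sum_{k=0}^{N-1}\ln\Gamma(n-k)-\tfrac12N(N-1)\ln\pi.$$

This is an exponential family in real $n>N-1$, so $d$ has mean $\chi'(n)$ and variance $-\chi''(n)$. The standard expansions of $(\ln\Gamma)'$ and $(\ln\Gamma)''$ give

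$$\chi'(tN)/N\to\delta(t),\qquad\chi''(tN)=O(1), \tag{20}$$

uniformly for $t$ in compact subsets of $(1,\infty)$. Take $n=\max\{L,\lceil\beta N\rceil\}$ and define

$$\imath(\Sigma,B)=\ln\frac{w_n(\Sigma\mid B)}{w_L(\Sigma\mid I)}=\chi(n)-\chi(L)+L\,d(\Sigma,I)-n\,d(\Sigma,B).$$

By (20) and integration by parts in (18),

$$N^{-2}\big[\chi(n)-\chi(L)+L\chi'(L)\big]\to s+\beta\delta(\beta). \tag{21}$$

*Converse.* Let $M$ be the learned index, and let $(R_N,D_N)$ be the resulting rate and distortion. Draw an extra sample $\mathbf h'_c$ from each state, and put

$$\hat\Sigma_c=\mathbb E[\Sigma_c\mid M,\mathbf h'_c],\qquad\Delta=\frac1K\sum_c\mathbb E\,d(\Sigma_c,\hat\Sigma_c).$$

We have $\mathbb E\operatorname{tr}(\hat\Sigma_c^{-1}\Sigma_c)=N$ and $\mathbb E\ln\det\Sigma_c=-\chi'(L)$. Hence the average of $\mathbb E\ln\det\hat\Sigma_c$ over $c$ is $\Delta-\chi'(L)$.

Apply Lemma 1(a) and (15) to each state with $Z=M$, and use $\phi(t)\ge1+\ln t$. Optimizing over $\mu$ gives

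$$R_N\ge\ln\frac1{D_N}+\frac{\Delta-\chi'(L)}N.$$

It remains to bound $\Delta$. Independence of the covariances gives $\sum_cI(\Sigma_c;M)\le S$. The Gaussian maximum-entropy bound gives $I(\Sigma_c;\mathbf h'_c\mid M)\le\chi'(L)$. Nonnegativity of the divergence of the true posterior from $w_n(\cdot\mid\hat\Sigma_c)$ gives $I(\Sigma_c;\hat\Sigma_c)\ge\mathbb E\,\imath(\Sigma_c,\hat\Sigma_c)$. Together with data processing, these yield

$$S/K+\chi'(L)\ge\chi(n)-\chi(L)+L\chi'(L)-n\Delta.$$

Since $\chi'(L)=O(N)$, (21) implies $\Delta/N\ge\delta(\beta)-o(1)$. Therefore

$$R_N\ge\ln(1/D_N)-\delta(\alpha)+\delta(\beta)-o(1). \tag{22}$$

*Achievability.* We first construct a pair $(\Sigma,B)$ whose information density is $\imath$. Let $X$ be an $N\times n$ standard complex Gaussian matrix, and let $X_1$ be its first $L$ columns. Put

$$Y=XX^{\mathsf H},\qquad T=Y^{-1/2}X_1X_1^{\mathsf H}Y^{-1/2}.$$

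The polar factor $Y^{-1/2}X$ is uniformly distributed and independent of $Y$. So $T$ and $Y$ are independent and unitarily invariant. The matrix $T^{1/2}YT^{1/2}$ is unitarily invariant and has the eigenvalues of $X_1X_1^{\mathsf H}$, so these two matrices have the same law.

Set $\Sigma=T^{1/2}YT^{1/2}/L$ and $B=nT/L$. Then $\Sigma$ has marginal density $w_L(\cdot\mid I)$ and conditional density $w_n(\cdot\mid B)$. By (20), (21) and Chebyshev's inequality, in probability,

$$\frac{d(\Sigma,I)}N\to\delta(\alpha),\qquad\frac{d(\Sigma,B)}N\to\delta(\beta),\qquad\frac{\operatorname{tr}\Sigma}N\to1,\qquad\frac{\imath(\Sigma,B)}{N^2}\to s.$$

The Bai–Yin theorem gives $\lambda_{\min}(\Sigma)\to(1-\alpha^{-1/2})^2$ in probability [20]. Choose $D'$ strictly between $D$ and this limit. Since $B=\mathbb E[\Sigma\mid B]$, we have $B\succeq D'\Pr(\Sigma\succeq D'I\mid B)\,I$. Thus $DB^{-1}\in\mathcal A$ with probability tending to one.

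Let $\rho$ denote the right side of (19). At $\mu=D$, in probability,

$$J(DB^{-1},\Sigma)=\ln\frac1D+\frac{d(\Sigma,B)-d(\Sigma,I)+\operatorname{tr}\Sigma}N\to1+\rho.$$

So there is a set $\mathcal G$ of pairs, of probability $1-o(1)$, on which $DB^{-1}\in\mathcal A$, the cost is at most $1+\rho+o(1)$, and $\imath\le t_N=(s+o(1))N^2$. We may take $t_N\ge0$.

Draw $\lceil Ne^{t_N}\rceil$ copies of $B$, independently of each other and of $\Sigma$. Given $\Sigma$, each copy forms a pair in $\mathcal G$ with probability at least $e^{-t_N}\Pr(\mathcal G\mid\Sigma)$. Since $\Pr(\mathcal G\mid\Sigma)\to1$ in probability, some copy succeeds with probability $1-o(1)$. Fix a list with this property.

For each state, store the index of a successful entry, and use $A=I$ if there is none. This fallback has cost $\operatorname{tr}\Sigma/(ND)$, which has bounded second moment, so it contributes $o(1)$. The memory is $(s+o(1))KN^2$. By (9) and [18], the resulting codec satisfies

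$$R_N+D_N/D\le1+\rho+o(1).$$

Combining this with (22) gives $D_N/D-\ln(D_N/D)\le1+o(1)$. Hence $D_N\to D$ and $R_N\to\rho$. ∎

### C. Interpretation

At $s=0$, formula (19) gives $\ln(1/D)$, the rate of single-covariance transform coding. In this ensemble, no codec with $o(KN^2)$ learned bits gains anything asymptotically from the mixture structure. The $KN^2$ scaling of the dictionary in [1] therefore cannot be improved in general.

As $s$ grows, the excess $\delta(\beta)$ over the unlimited-memory rate decays as $\Theta(e^{-2s})$. The table evaluates (18) for $\alpha=2$.

| $\beta$ | 2 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|
| Memory (bits per real covariance parameter) | 0 | 0.67 | 1.24 | 1.77 | 2.80 |
| Least excess rate (bits per complex dimension) | 0.443 | 0.198 | 0.094 | 0.046 | 0.011 |

## VI. Conclusion

For zero-mean proper complex Gaussian mixtures, one extra sample lets ideal transform coding match any nonlinear code. This gives a stronger converse than revealing the state, a sharp entropy inequality, and memory bounds for every single-vector architecture.

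Three questions remain open. The proof uses circular symmetry, so it does not cover components with nonzero means. The transfer in Theorem 3 is not known to be efficient. For distortions above the lower spectral edge, (19) is proved only as a lower bound.

## References

[1] B. Park, Y. Park, C. Park, and N. Lee, "Fundamental limits of CSI compression in FDD massive MIMO," arXiv:2603.14325, 2026.

[2] R. M. Gray, "A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] B. Park, C. Park, Y. Park, and N. Lee, "PrismQuant: Rate-distortion-optimal vector quantization for Gaussian-mixture sources," arXiv:2605.15507, 2026.

[4] A. Enttsel and V. Corlay, "Semantic compression via adaptive transform coding," arXiv:2604.26492, 2026.

[5] W. Wang and D. Gündüz, "Rate-distortion theory of Gaussian mixtures via posterior label sampling," arXiv:2610.15549, 2026.

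[6] N. Lee, "On the entropy of general mixture distributions," arXiv:2602.15303, 2026.

[7] J. Melbourne, S. Talukdar, S. Bhaban, M. Madiman, and M. V. Salapaka, "The differential entropy of mixtures: New bounds and applications," arXiv:1805.11257, 2018.

[8] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, vol. 25, 2015.

[9] P. A. Chou, M. Effros, and R. M. Gray, "A vector quantization approach to universal noiseless coding and quantization," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[10] S.-T. Yau, "On the Ricci curvature of a compact Kähler manifold and the complex Monge–Ampère equation, I," *Comm. Pure Appl. Math.*, vol. 31, 1978.

[11] X. Zhu, "Kähler–Ricci soliton typed equations on compact complex manifolds with $C_1(M)>0$," *J. Geom. Anal.*, vol. 10, 2000.

[12] R. J. Berman and D. Witt Nyström, "Complex optimal transport and the pluripotential theory of Kähler–Ricci solitons," arXiv:1401.8264, 2014.

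[13] E. Di Nezza, S. Jubert, and A. Lahdili, "Weighted cscK metric (I): A priori estimates," arXiv:2407.09929, 2024.

[14] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[15] G. De Philippis and Y. Shenfeld, "Optimal transport maps, majorization, and log-subharmonic measures," arXiv:2411.12109, 2024.

[16] M. Fathi, "Stein kernels and moment maps," *Ann. Probab.*, vol. 47, 2019.

[17] D. Serre, "Divergence-free positive symmetric tensors and fluid dynamics," *Ann. Inst. H. Poincaré C*, vol. 35, 2018.

[18] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[19] N. R. Goodman, "Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction)," *Ann. Math. Statist.*, vol. 34, 1963.

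[20] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010, ch. 5.
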